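# Maximizing Nash product social welfare under positional scores: a dichotomy for score sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the allocation of indivisible items to agents whose rankings are turned into additive utilities by a scoring vector. Darmann and Schauer showed that maximizing the Nash product is polynomial for Approval scores and NP-complete for Borda and Lexicographic scores. We classify all score sequences, that is, all rules in which the score of a rank does not depend on the number of items. For an explicit list of sequences, an optimal allocation can be found in randomized polynomial time, and deterministically if the sequence ends in zeros. For every other sequence, including Lexicographic scores, maximizing the geometric mean of the utilities is APX-hard. One of our reductions also applies to rules that depend on the number of items. It yields APX-hardness for Borda scores and NP-completeness for every rule with strictly decreasing scores. The latter settles the open case of Quasi-Indifference scores.

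## 1 Introduction

A common way to divide indivisible items is to ask each agent for a ranking, attach a score to each rank, and choose an allocation that is best for the resulting additive utilities (Baumeister et al. (2017)). Among the possible objectives, the product of the utilities, called Nash product social welfare, combines efficiency with strong fairness guarantees (Caragiannis et al. (2019)).

The difficulty of maximizing this product depends on the scores. Darmann and Schauer (2014) gave a polynomial algorithm for Approval scores and proved NP-completeness for Borda and Lexicographic scores. They left open the case of Quasi-Indifference scores and asked about approximation. In this paper we ask which features of the scores decide the complexity. We answer this for all rules given by one infinite sequence of scores, and for a large class of other rules.

**Related work and our contribution.** For general additive utilities, maximizing the geometric mean is APX-hard (Lee (2017)). It can be approximated within about $e^{1/e}$ (Barman et al. (2018)), a factor slightly improved by Viswanathan (2026).

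The closest classifications restrict the *set* of utility values. With two positive values, the problem is polynomial if the larger is an integer or half-integer multiple of the smaller, and NP-hard otherwise (Akrami et al. (2025)). Fitzsimmons et al. (2024) complete the proof of APX-hardness for the hard two-value cases and prove APX-hardness for any three values. A scoring rule also prescribes how often each value occurs for each agent, so these hardness results do not decide its complexity. Aggarwal et al. (2026) prove APX-hardness when each agent's utilities drop by a factor of at least two from one rank to the next, a class that is larger than that of Lexicographic scores. Classifications over scoring rules are known for voting problems such as Possible Winner (Betzler & Dorn (2010), Baumeister & Rothe (2012)).

Our main result, Theorem 3.1, is a dichotomy for score sequences. Up to scaling, call the following sequences *tame*, where $\alpha\ge\beta$:

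- constant sequences;
- $(\alpha,\dots,\alpha,\beta,0,0,\dots)$;
- $(\alpha,\beta,1,1,\dots)$;
- $(\alpha,\dots,\alpha,\beta,1,1,\dots)$, where $\alpha$ is an integer, or both $\alpha$ and $\beta$ lie in $\mathbb Z+\frac12$.

Each tame sequence admits a randomized polynomial algorithm, which is deterministic in the first two cases. Every other sequence is APX-hard. For example, $(5,5,3,2,2,\dots)$ is easy while $(5,5,4,2,2,\dots)$ is hard, and $(4,4,3,3,\dots)$ is easy while $(4,4,4,3,3,\dots)$ is hard.

Theorem 3.9 extends hardness to many rules that depend on the number of items. It shows that Borda scores, like Lexicographic scores, admit no polynomial-time approximation scheme unless P = NP. It also gives NP-completeness for all strictly decreasing scores, and hence for Quasi-Indifference scores.

Several tools come from earlier work. Unit slots with decreasing marginal gains underlie the flow network of Darmann and Schauer. Greedy completion with low-value items, and matchings with parity constraints, are used by Akrami et al. Our variable gadget is the cycle from the classical reduction to 3-Dimensional Matching (Garey & Johnson (1979)). Our item prices play the role of dual solutions of the configuration LP for Nash welfare (cf. Feng & Li (2025)).

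## 2 Formal Framework

### 2.1 Preliminaries

Let $R$ be a set of $m$ items and $A$ a set of $n$ agents. A *profile* $\pi$ contains a strict ranking of $R$ for each agent. An *allocation* $P$ partitions $R$ into bundles $P(i)$, $i\in A$.

A *scoring rule* $s$ specifies for each $m$ a rational vector $s^m_1\ge\dots\ge s^m_m\ge0$, computable in time polynomial in $m$. If agent $i$ puts item $r$ in rank $j$, then $u_i(r)=s^m_j$. Utilities are additive, and
$$sw_N(P)=\prod_{i\in A}u_i(P(i)).$$
Multiplying a scoring vector by a positive number does not affect the problem. The classical rules are:

- *$K$-approval:* $s^m_j=1$ for $j\le K$, and $s^m_j=0$ otherwise;
- *Borda:* $s^m_j=m+1-j$;
- *Lexicographic:* $s^m_j=2^{m-j}$;
- *Quasi-Indifference:* $s^m_j=1+(m-j)\varepsilon_m$ for a small $\varepsilon_m>0$.

A rule is a *score sequence* if, after scaling, $s^m_j=s_j$ does not depend on $m$. Examples are $K$-approval for fixed $K$, Lexicographic scores ($s_j=2^{-j}$), and harmonic scores ($s_j=1/j$).

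Logarithms are natural, and $\log0=-\infty$. We write $\mathbb N_0=\{0,1,2,\dots\}$. For $\lambda>0$ and $x\ge0$, let
$$g_\lambda(x)=\max_{f\in\mathbb N_0}\big(\log(x+f)-\lambda f\big).\tag{1}$$
This is the best net value for an agent who has utility $x$ and may buy items of utility 1 at price $\lambda$.

### 2.2 Problem Definitions

Throughout, the rule $s$ is fixed and is not part of the input.

**Definition 2.1** (NPSW-$s$)

GIVEN: Items $R$, agents $A$, a profile $\pi$, and a rational number $k>0$.

QUESTION: Does some allocation $P$ satisfy $sw_N(P)\ge k$ under the rule $s$?

This problem belongs to NP. We call it *APX-hard* if, for some constant $c<1$, it is NP-hard to distinguish yes-instances from instances in which every allocation has $sw_N(P)\le c^nk$. The problem is then NP-complete, and the geometric mean $sw_N^{1/n}$ has no polynomial-time approximation scheme unless P = NP.

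**Definition 2.2** A score sequence is *tame* if it is constant, or if it has the form
$$(\underbrace{\alpha,\dots,\alpha}_{K-1},\beta,\delta,\delta,\dots),\qquad K\ge1,\quad\alpha\ge\beta>\delta\ge0,\tag{2}$$
and one of the following holds:

- (T1) $\delta=0$;
- (T2) $\delta>0$ and $K\le2$;
- (T3) $\delta>0$ and $\alpha/\delta\in\mathbb Z$;
- (T4) $\delta>0$ and $\alpha/\delta,\ \beta/\delta\in\mathbb Z+\frac12$.

## 3 Complexity of NPSW

**Theorem 3.1** *Let $s$ be a score sequence.*

*(a) If $s$ is tame, an optimal allocation can be found in randomized polynomial time, and NPSW-$s$ is in RP. If $s$ is constant or satisfies (T1), the algorithm is deterministic.*

*(b) If $s$ is not tame, NPSW-$s$ is NP-complete and APX-hard.*

We treat the two parts in turn and assemble the proof at the end of this section.

### 3.1 The easy cases: tame sequences

We first extend Approval scores by one partially approved item per agent.

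**Theorem 3.2** *Suppose each agent $i$ has utility 0 or 1 for every item, except for at most one item of rational utility $\beta_i\in(0,1)$. Then an optimal allocation can be found in deterministic polynomial time.*

**Proof.** Give each agent slots $1,\dots,m$. Join an item of utility $x>0$ for agent $i$ to each slot $t$ of $i$. The edge has weight $x$ if $t=1$, and $(t-1+x)/(t-1)$ if $t\ge2$. Consider matchings that cover every agent's first slot. If none exists, all allocations have Nash product zero.

Suppose a bundle has $z\ge1$ items of positive utility. Place them in slots $1,\dots,z$, with the exceptional item last if it is present. The product of the weights telescopes to the utility of the bundle.

Conversely, suppose a matching fills $z$ slots of agent $i$, including the first. Moving the items in order to slots $1,\dots,z$ decreases no weight. The product is then $z$ if the exceptional item is absent. If that item lies in slot $t$, the product is
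$$z\cdot\frac{t-1+\beta_i}{t}\le z-1+\beta_i.$$
In both cases it is at most the utility of the matched items. Hence a matching of maximum product yields an optimal allocation, with unmatched items assigned arbitrarily.

To force the first slots to be covered, multiply their edge weights by a large common factor. Then run the successive shortest path algorithm for weighted bipartite matching (cf. Ahuja et al. (1993)), with products in place of sums. Every number that arises is a product of polynomially many weights and their inverses, so the running time is polynomial. □

For a positive tail we use Exact Matching (Papadimitriou & Yannakakis (1982)). Given a graph with red and blue edges and an integer, this problem asks for a perfect matching with exactly that many red edges.

**Theorem 3.3** (Mulmuley et al. (1987)) *There is a randomized polynomial-time algorithm for Exact Matching that finds a solution with probability at least $1/2$ whenever one exists.*

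Consider scores of the form (2) with $\delta=1$. If $K=1$, we regard them as $(\alpha,\beta,1,\dots)$ with $\beta=1$. Thus we may take $K\ge2$ and $\alpha\ge\beta\ge1$.

A *core* is a family $C=(C_i)_{i\in A}$ of disjoint sets, where $C_i$ is a subset of the top $K$ items of agent $i$. Put $x_i=u_i(C_i)$ and $\ell(C)=m-\sum_i|C_i|$.

To *complete* $C$, start with counters $y_i=x_i$. Repeatedly give a remaining item to an agent with the smallest counter, and raise that counter by 1. Let $\mathrm{val}(C)=\sum_i\log y_i$ at the end. Every item has utility at least 1, so the resulting allocation has $\log sw_N\ge\mathrm{val}(C)$.

We need two lemmata.

**Lemma 3.4** *Every core satisfies*
$$\mathrm{val}(C)=\inf_{\lambda>0}\Big(\lambda\,\ell(C)+\sum_i g_\lambda(x_i)\Big).\tag{3}$$
*Moreover, for every allocation $P$ there is a core $C$ with $\mathrm{val}(C)\ge\log sw_N(P)$.*

**Proof.** Let $f_i\in\mathbb N_0$ sum to $\ell(C)$. By (1), for every $\lambda>0$,
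$$\sum_i\log(x_i+f_i)\le\lambda\,\ell(C)+\sum_i g_\lambda(x_i).\tag{4}$$
Take $f_i=y_i-x_i$ from the completion, and let $y=\min_i y_i$.

If $y>0$, choose $\lambda=\log(1+1/y)$. Then $\log(y_i+1)-\log y_i\le\lambda$ for all $i$. An agent with $f_i>0$ had the smallest counter when it received its last item. Thus $y_i-1\le y$, and $\log y_i-\log(y_i-1)\ge\lambda$. By concavity, each $f_i$ attains the maximum in (1), so (4) is an equality.

If $y=0$, more than $\ell(C)$ of the sets $C_i$ are empty. For $\lambda\ge\log2$ we have $g_\lambda(0)=-\lambda$, and $g_\lambda(x)=\log x$ for $x\ge1$. Hence both sides of (3) equal $-\infty$.

For the last statement, let $C_i$ be the intersection of $P(i)$ with the top $K$ items of $i$. Apply (4) with $f_i=|P(i)\setminus C_i|$, and then (3). ◊

**Lemma 3.5** *Let $g=g_\lambda$ and $x,y,z\ge0$. If $y$ or $z$ is an integer, then*
$$g(x+y)+g(x+z)\ge g(x)+g(x+y+z).$$

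**Proof.** If $x=0$ or $\log(1+1/x)\ge\lambda$, the maximum in (1) is attained at some $f\ge1$. Then $g(x+1)-g(x)=\lambda$. Otherwise, both $g(x)$ and $g(x+1)$ are attained at $f=0$. Therefore
$$g(x+1)-g(x)=\min\{\lambda,\log(1+1/x)\},$$
which is nonincreasing in $x$. For integer $y$, summing $y$ such differences shows that $g(x+y)-g(x)$ is nonincreasing in $x$. The statement is symmetric in $y$ and $z$. ◊

**Theorem 3.6** *Under (T2), (T3) or (T4), an optimal allocation can be found in randomized polynomial time. The algorithm becomes deterministic if Exact Matching is in P.*

**Proof.** Normalize as above. We may assume $m\ge K$: otherwise either $n>m$ and the optimum is zero, or the instance has constant size. If $K\ge3$, then (T3) or (T4) holds, and so
$$2\alpha\in\mathbb Z,\qquad\text{and}\qquad\alpha\in\mathbb Z\ \text{ or }\ \alpha-\beta\in\mathbb Z.\tag{5}$$
Call the top $K-1$ items of an agent its *$\alpha$-items*, and the next one its *$\beta$-item*. The proof has three steps.

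STEP 1: *Cores as matchings.* Build a graph $H$ with one vertex per item. For each agent $i$, add *slots* $(i,1),\dots,(i,K)$, an *end vertex* $(i,K+1)$, and the following edges:

- for $1\le t\le K$, the edge $e_t$ joining $(i,t)$ and $(i,t+1)$, with color $t$;
- for $1\le t\le K$, an edge from the $\beta$-item of $i$ to $(i,t)$, with color $K+t$;
- for $1\le t\le K-1$, uncolored edges from all $\alpha$-items of $i$ to $(i,t)$.

A matching $M$ is *admissible* if it covers all slots. It defines a core $C(M)$, in which each agent receives the items matched to its slots. The *signature* of $M$ records the number of its edges of each of the $2K$ colors. Each agent has just one edge of each color, so the signature lies in $\{0,\dots,n\}^{2K}$. It determines how many slots are covered by edges $e_t$, and hence it determines $\ell(C(M))$.

Call $M$ *standard at $i$* if the $z$ items matched to $i$ occupy slots $1,\dots,z$, with the $\beta$-item last if it is present. The other slots are then covered by $e_{z+1},e_{z+3},\dots$. Every core arises from an admissible matching that is standard at all agents.

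STEP 2: *If $M$ and $M^*$ are admissible, have the same signature, and $M^*$ is standard at all agents, then $\mathrm{val}(C(M))\ge\mathrm{val}(C(M^*))$.*

Fix $\lambda>0$ and write $g=g_\lambda$. Give uncolored edges weight 0. For $1\le t\le K$, give the colors the weights
$$w_t=g((t-1)\alpha)-g(\min\{t+1,K\}\alpha),\qquad w_{K+t}=g((t-1)\alpha+\beta)-g(t\alpha).$$
Suppose a matching is standard at $i$, with $z$ items of total utility $x_i$. The weights of $e_{z+1},e_{z+3},\dots$ telescope to $g(z\alpha)-g(K\alpha)$. A $\beta$-item in slot $z$ adds $g((z-1)\alpha+\beta)-g(z\alpha)$. So the total weight at $i$ is $g(x_i)-g(K\alpha)$.

We claim that any admissible matching has weight at most $g(x_i)-g(K\alpha)$ at $i$. To see this, we make it standard without changing its core or decreasing its weight.

*First move.* Suppose the slots holding items are not an initial segment. Then, for some $t\ge1$, the edge $e_t$ is used and slot $t+2\le K$ holds an item. Let $v\in\{\alpha,\beta\}$ be the utility of that item. Move it to slot $t$ and replace $e_t$ by $e_{t+1}$. For either kind of item, the weight changes by
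$$g((t-1)\alpha+v)+g((t+1)\alpha)-g((t-1)\alpha)-g((t+1)\alpha+v).$$
This move occurs only if $K\ge3$. By (5) and Lemma 3.5 with increments $2\alpha$ and $v$, the change is nonnegative. Repeat until the items occupy an initial segment.

*Second move.* Suppose the $\beta$-item is in slot $t$ and an $\alpha$-item is in slot $t+1$. Then $t+1\le K-1$, so again $K\ge3$. Swapping the two items changes the weight by
$$g(t\alpha+\beta)+g(t\alpha)-g((t-1)\alpha+\beta)-g((t+1)\alpha).$$
This is nonnegative by (5) and Lemma 3.5, applied at $x=(t-1)\alpha+\beta$ with increments $\alpha$ and $\alpha-\beta$. Repeating the move yields a standard matching and proves the claim.

Let $x_i$ and $x_i^*$ be the core utilities for $M$ and $M^*$. The two matchings have the same signature, and hence the same total weight. Therefore
$$\sum_i g_\lambda(x_i)\ge\sum_i g_\lambda(x_i^*)\qquad\text{for every }\lambda>0.$$
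They also have the same value of $\ell$. Step 2 now follows from (3).

STEP 3: *The algorithm.* For each of the $(n+1)^{2K}$ signatures, search for an admissible matching with that signature, and complete its core. Output the best allocation found, or any allocation if none is found.

By Lemma 3.4 and Step 1, the logarithm of the optimum is at most $\mathrm{val}(C(M^*))$ for some standard matching $M^*$. By Step 2, the output is optimal whenever the search for the signature of $M^*$ succeeds.

Each search is an instance of Exact Matching. Join the items and end vertices into a clique by uncolored edges. If the total number of vertices is odd, add one more vertex to this clique. The restrictions to $H$ of the perfect matchings of the new graph are exactly the admissible matchings.

Now make all uncolored edges blue. Replace each edge of color $j$ by an alternating red-blue path that starts and ends with a red edge and contains $(n+1)^{j-1}$ red edges. A perfect matching uses either all red or all blue edges of such a path, corresponding to using or omitting the original edge. Its number of red edges therefore encodes the signature in base $n+1$.

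Since $K$ is fixed, the graph has polynomial size, and Theorem 3.3 applies. A deterministic decision algorithm for Exact Matching would also find solutions, by successive edge deletions. □

### 3.2 The hard cases: Borda, Quasi-Indifference and non-tame sequences

Both of our reductions start from the following result.

**Theorem 3.7** (Feige (1998)) *Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. There is a constant $\eta>0$ such that it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least $\eta\nu$ clauses, where $\nu$ is the number of variables.*

Call formulas of the second kind *far from satisfiable*. We may assume that $\nu$ exceeds any given constant. Add the clause $x\vee\neg x$ for each variable $x$. There are now $\mu=8\nu/3$ clauses. Each variable occurs in six clauses, and each literal occurs in at least one.

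**The gadget.** Introduce one *clause item* per clause. For each variable $x$, introduce a cycle of twelve *cycle items*, alternately of type 1 and type 2, and put a *literal agent* on each edge of the cycle. These agents alternately represent $x$ and $\neg x$.

Associate each agent with a clause containing its literal, so that every occurrence of a literal receives at least one agent. This is possible because each literal has six agents and between one and six occurrences.

A literal agent has three *own items*: the two cycle items on its edge, of types 1 and 2, and its clause item, of type 3. The $N=12\nu+\mu$ cycle and clause items are the *gadget items*. A gadget item is *foreign* to every agent for whom it is not an own item. The *pattern* of a literal agent in an allocation is the set of types of the own items it holds.

Fix $\sigma\subseteq\{1,2\}$, and put $\bar\sigma=\{1,2\}\setminus\sigma$. The three patterns
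$$\bar\sigma,\qquad\sigma,\qquad\sigma\cup\{3\}$$
are called *good*. A *defect* is a literal agent whose pattern is not good, or a gadget item that is foreign to its holder. We charge a defect to that agent or holder.

**Lemma 3.8** *(a) If the formula is satisfiable, the gadget items can be distributed without defects, so that $6\nu$ agents have pattern $\bar\sigma$, $6\nu-\mu$ have pattern $\sigma$, and $\mu$ have pattern $\sigma\cup\{3\}$.*

*(b) If the formula is far from satisfiable, every allocation has at least $\eta\nu/6$ defects.*

**Proof.** (a) Give pattern $\sigma$ to the agents of true literals and $\bar\sigma$ to the others. This uses each cycle item exactly once. Then give each clause item to an associated agent whose literal is true.

(b) Call a variable *clean* if none of its agents or cycle items is a defect. For a clean variable, each cycle item is held by exactly one of its two neighboring agents. Their patterns thus have different intersections with $\{1,2\}$, so these intersections alternate between $\sigma$ and $\bar\sigma$ around the cycle. Make the literal with $\sigma$ true. Set the other variables arbitrarily.

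Suppose that all variables of a clause are clean and its item is not a defect. The holder of the item has pattern $\sigma\cup\{3\}$, so its literal satisfies the clause. Hence each violated clause has a defective item or contains a variable that is not clean. One defect accounts for at most six such clauses. ◊

The first reduction needs only two scores that lie below the top score and above a long final part of the vector.

**Theorem 3.9** *Let $s$ be a scoring rule.*

*(a) Suppose there is $\theta\in(0,1)$ such that, for all large $m$, at least two entries of $s^m$ lie strictly between $s^m_{m-\lfloor m^\theta\rfloor}$ and $s^m_1$. Then NPSW-$s$ is NP-complete.*

*(b) Suppose there is $\gamma\in(0,1)$ such that, for all large $m$, we have $s^m_1>0$ and at least two entries of $s^m$ lie in the interval $[\,s^m_{\lceil m/2\rceil}+\gamma s^m_1,\ (1-\gamma)s^m_1\,]$. Then NPSW-$s$ is APX-hard.*

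*Entries are counted with multiplicity.*

**Proof.** Choose $m=N^{\lceil1/\theta\rceil}$ in case (a), and $m=2N$ in case (b). Put $h=m-N$, and omit the superscript $m$. In both cases there are ranks $1<j<l\le h$ and a number $\gamma\in(0,1)$ with
$$s_1-s_j\ge\gamma s_1,\qquad s_l-s_{h+1}\ge\gamma s_1.$$
In case (a), $\gamma$ may depend on $m$. Scale so that $s_j=1$, and write $a=s_1$, $b=s_l$ and $d=b-\gamma/2$. Then
$$1/a\le1-\gamma,\qquad\gamma\le b\le1,\qquad s_{h+1}<d<b.$$

Add to the gadget $h$ *dummy items*, each with its own *guard* agent. The rankings are as follows.

- A guard ranks its dummy item first, then the other dummy items, and then the gadget items.
- A literal agent puts its own items of types $1,2,3$ in ranks $1,j,l$. It fills the other ranks up to $h$ with dummy items. The remaining items follow in any order.

In particular, a foreign item has utility at most $d$. Take $\sigma=\{2\}$, so that the good patterns are $\{1\}$, $\{2\}$ and $\{2,3\}$. Set
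$$k=a^{h+6\nu}(1+b)^\mu.$$
If the formula is satisfiable, use Lemma 3.8(a) and give each guard its dummy item. The Nash product is exactly $k$.

For the converse, give gadget items of types $1,2,3$ the prices
$$p_1=ap_2,\qquad p_2=2-\gamma/4,\qquad p_3=1+b,$$
and give dummy items the price $2a$. Let $p(B)$ be the *product* of the prices in a bundle $B$. Put $\rho=1+\gamma^2/8$. Then
$$\frac{p_2}{1+d},\quad\frac{p_3}{1+d},\quad\frac{2}{p_2},\quad\frac{p_2}{1+1/a},\quad\frac{p_3}{1+b/a}\quad\text{are all at least }\rho.\tag{6}$$
Indeed, each denominator is at most 2, and each numerator exceeds its denominator by at least $\gamma^2/4$. Let $W_i=1/2$ for guards and $W_i=1/p_2$ for literal agents.

**Claim.** *If agent $i$ holds $B$ and is charged $D_i$ defects, then $u_i(B)/p(B)\le W_i\rho^{-D_i}$.*

**Proof of Claim.** Lower the price of each foreign item in $B$ to $1+d$. By (6) and $p_1\ge p_2$, this multiplies $p(B)$ by at most $1/\rho$ per foreign item. It suffices to show that the new ratio of utility to price is at most $W_i$, and at most $W_i/\rho$ for a literal agent whose pattern is not good. By (6), a bound of $1/2$ is always sufficient.

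*Case I: $B$ contains a dummy item $r_0$.* Then
$$u_i(B)\le a\prod_{r\in B\setminus\{r_0\}}\big(1+u_i(r)/a\big).$$
Each factor in the product is at most the price of its item. For own items of type 1, this uses $p_1\ge a+1>2$. Since $r_0$ has price $2a$, the ratio is at most $1/2$.

*Case II: $B$ contains no dummy item and no own item of type 1 or 2.* Each item $r\in B$ has utility at most $t_r$ and price $1+t_r$, where $t_r\in\{b,d\}\subseteq[0,1]$. We have $2\sum_r t_r\le\prod_r(1+t_r)$. This inequality is affine in each variable, and at the vertices of the cube it reads $2z\le2^z$ for an integer $z\ge0$. Hence the ratio is again at most $1/2$.

*Case III: $B$ contains no dummy item but an own item of type 1 or 2.* The own items have total utility at least 1. Each foreign item thus multiplies the utility by at most its price $1+d$, and may be deleted. The patterns $\{1\}$, $\{2\}$ and $\{2,3\}$ have ratio $W_i$. The patterns $\{1,2\}$ and $\{1,3\}$ have ratios
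$$W_i\,\frac{1+1/a}{p_2}\qquad\text{and}\qquad W_i\,\frac{1+b/a}{p_3},$$
both at most $W_i/\rho$ by (6). The ratio of $\{1,2,3\}$ is at most that of $\{1,2\}$. ◊

A direct calculation gives $p(R)\prod_iW_i=k$. Multiply the claim over all agents and apply Lemma 3.8(b). If the formula is far from satisfiable, every allocation satisfies
$$sw_N(P)\le k\rho^{-\eta\nu/6}<k.$$
This proves (a). In case (b), $\rho$ is a constant and $n=12\nu+N\le27\nu$, which gives the required gap. □

**Corollary 3.10** *NPSW is APX-hard for Borda scores and for Lexicographic scores. It is NP-complete for every rule with strictly decreasing scoring vectors, in particular for Quasi-Indifference scores with any $\varepsilon_m>0$.*

**Proof.** For Borda and Lexicographic scores, apply Theorem 3.9(b) with $\gamma=1/5$. For Borda, the interval contains $[0.7m+1,\,0.8m]$. For Lexicographic scores and large $m$, it contains the second and third entries. For strictly decreasing vectors, apply Theorem 3.9(a) with $\theta=1/2$ to the second and third entries. □

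The last statement cannot be strengthened to APX-hardness unless P = NP. For Quasi-Indifference scores, any allocation with balanced bundle sizes approximates the geometric mean within $1+m\varepsilon_m$, and this factor may tend to 1.

It remains to treat the non-tame sequences of the form (2). Here we need prices under which the good patterns are optimal for an agent who can also buy items of utility 1. For a vector $v=(v_1,v_2,v_3)$ and $S\subseteq\{1,2,3\}$, write $v(S)=\sum_{t\in S}v_t$.

**Lemma 3.11** *Let $\alpha\ge\beta>1$. Suppose $\alpha\notin\mathbb Z$, and $\alpha,\beta$ are not both in $\mathbb Z+\frac12$. Then there are an ordering $v$ of $(\alpha,\alpha,\beta)$, a set $\sigma\subseteq\{1,2\}$, and numbers $q_1,q_2,q_3>\lambda>0$ such that*
$$S\mapsto g_\lambda(v(S))-q(S)\tag{7}$$
*attains its maximum exactly at $\bar\sigma$, $\sigma$ and $\sigma\cup\{3\}$.*

**Proof.** Write $g=g_\lambda$, and put
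$$\varphi(y)=\log y-\lambda y,\qquad\psi(x)=g(x)-\lambda x=\max_{y\in x+\mathbb N_0}\varphi(y).$$

*Case I: $\beta\in\mathbb Z$ or $2\alpha\in\mathbb Z$.* We first choose an open interval $I\subseteq(0,\infty)$ of length at most 1 with these properties:

1. $I$ meets $x+\mathbb N_0$ for $x\in\{0,\beta,2\alpha\}$, but not for $x\in\{\alpha,\alpha+\beta,2\alpha+\beta\}$.
2. The integer in $I$ is at least 2, and it belongs to $\beta+\mathbb N_0$ or to $2\alpha+\mathbb N_0$.

If $\beta\in\mathbb Z$, take the interval $I=(T,T+1)$ with $T\in\alpha+\mathbb Z$ that contains $2\alpha$. It exists because $\alpha\notin\mathbb Z$. Since $T>2\alpha-1>\beta$, the integer in $I$ lies in $\beta+\mathbb N_0$. The interval avoids $\alpha+\mathbb Z=\alpha+\beta+\mathbb Z$ and lies to the left of $2\alpha+\beta$.

If $\beta\notin\mathbb Z$, then $\alpha\in\mathbb Z+\frac12$, and so $2\beta\notin\mathbb Z$. Hence some $\beta'\in\beta+\mathbb Z$ satisfies $|\beta'-2\alpha|<1/2$, and $\beta'>\beta$. Take an open interval $I$ of length $1/2$ containing both $2\alpha$ and $\beta'$. It avoids $\alpha+\mathbb Z=2\alpha+\frac12+\mathbb Z$ and $\alpha+\beta+\mathbb Z=\beta'+\frac12+\mathbb Z$. It also lies to the left of $2\alpha+\beta$.

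Choose $\lambda>0$ so that $\varphi$ takes the same value $\varphi_0$ at both ends of $I$. By strict concavity, $\varphi>\varphi_0$ exactly on $I$. Properties 1 and 2 give
$$\min\{\psi(0),\psi(\beta),\psi(2\alpha)\}>\max\{\psi(\alpha),\psi(\alpha+\beta),\psi(2\alpha+\beta)\},\qquad\psi(0)\in\{\psi(\beta),\psi(2\alpha)\}.\tag{8}$$
Take $v=(\alpha,\alpha,\beta)$ and $\sigma=\emptyset$, and put
$$q_1=q_2=\tfrac12\big(g(2\alpha)-g(0)\big),\qquad q_3=g(\beta)-g(0).$$
Then (7) equals $g(0)$ at $\emptyset$, $\{1,2\}$ and $\{3\}$. It is strictly smaller at the other five sets precisely when
$$\begin{aligned}
2\psi(\alpha)&<\psi(0)+\psi(2\alpha),\\
2\psi(\alpha+\beta)&<2\psi(\beta)+\psi(2\alpha)-\psi(0),\\
\psi(2\alpha+\beta)&<\psi(\beta)+\psi(2\alpha)-\psi(0).
\end{aligned}$$
All three inequalities follow from (8).

Finally, $g(0)$ is attained at the integer $f\in I$, and $f\ge2$. Evaluating (1) at $f-2$ for $x=2\alpha$, and at $f-1$ for $x=\beta$, gives $g(2\alpha)>g(0)+2\lambda$ and $g(\beta)>g(0)+\lambda$. Thus all $q_t$ exceed $\lambda$.

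*Case II: $\beta\notin\mathbb Z$ and $2\alpha\notin\mathbb Z$.* Let $\|x\|$ be the distance from $x$ to the nearest integer. For $\tau\in\alpha+\frac\beta2+\frac12\mathbb Z$, define the *cost* of $S\subseteq\{1,2,3\}$ as
$$\kappa(S)=\|v(S)-\tau\|^2.$$
Complementary sets have equal cost, because their values sum to $2\tau$ modulo 1. The four complementary pairs have the distances
$$\|\tau\|,\qquad\|\beta-\tau\|,\qquad\|\alpha-\tau\|,\qquad\|\alpha-\tau\|.$$
The first two differ, since equality would require $\beta\in\mathbb Z$ or $2\tau-\beta\in\mathbb Z$, and the latter means $2\alpha\in\mathbb Z$. So one of them is the unique smallest or the unique largest of the four. Adding $1/2$ to $\tau$ replaces each distance $t$ by $1/2-t$. We can therefore choose $\tau$ so that a unique pair has the smallest cost $\kappa_1$.

Among the other pairs, choose one of smallest cost $\kappa_2$, and let $\Delta=\kappa_2-\kappa_1>0$. Any two distinct complementary pairs have representatives that differ in exactly one element. Reorder $v$ so that this element is 3. Then, for some $\sigma\subseteq\{1,2\}$, the first pair is $\{\sigma\cup\{3\},\bar\sigma\}$ and the second is $\{\sigma,\bar\sigma\cup\{3\}\}$.

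Now let $\tau$ tend to infinity in integer steps, which preserves the costs, and put $\lambda=1/\tau$. The concave function $\varphi$ is maximal at $\tau$. Uniformly for $|y|\le1$,
$$\varphi(\tau+y)=\varphi(\tau)-\frac{y^2}{2\tau^2}+O(\tau^{-3}).$$
Consequently,
$$F(S):=2\tau^2\big(\varphi(\tau)-\psi(v(S))\big)\longrightarrow\kappa(S).$$
Put $E=F(\sigma)-F(\bar\sigma)$, and define
$$e_t=-E/2\ \ (t\in\sigma),\qquad e_t=E/2\ \ (t\in\bar\sigma),\qquad e_3=F(\sigma)-F(\sigma\cup\{3\}).$$
Then $F(S)+e(S)$ takes the same value at the three good sets, and both $E$ and $e_3$ tend to $\Delta$.

Let $S$ be any other set. Then $\kappa(S)\ge\kappa_2=\kappa(\sigma)$. In the limit, $e_t$ is negative exactly on $\sigma$, and $|e_t|\ge\Delta/2$ for all $t$. Hence the limit of $e(S)-e(\sigma)$ is at least $\Delta/2$. For large $\tau$, the minimizers of $F+e$ are therefore exactly the good sets.

Set $q_t=v_t/\tau+e_t/(2\tau^2)$. Then (7) equals
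$$\varphi(\tau)-\frac{F(S)+e(S)}{2\tau^2},$$
so it has the required maximizers. Since $v_t>1$ and $e_t$ is bounded, we also have $q_t>\lambda$ for large $\tau$. ◊

**Theorem 3.12** *If a score sequence $s$ of the form (2) is not tame, then NPSW-$s$ is APX-hard.*

**Proof.** We have $\delta>0$ and $K\ge3$. Scale so that $\delta=1$, and fix $v,\sigma,\lambda,q$ as in Lemma 3.11. Let $w$ be the maximum of (7). Choose $\varepsilon>0$ so that $q_t\ge\lambda+\varepsilon$ for all $t$, and so that (7) is at most $w-\varepsilon$ at every set that is not good. For a good set $S$, let $f(S)$ attain the maximum in the definition of $g_\lambda(v(S))$. All these are constants that depend only on $s$.

The agents are the $n=12\nu$ literal agents. Add to the gadget $K-3$ dummy items and
$$6\nu f(\bar\sigma)+(6\nu-\mu)f(\sigma)+\mu f(\sigma\cup\{3\})$$
*filler items*. Each agent puts its own items in ranks $1,2,K$, in such a way that the item of type $t$ has utility $v_t$. The dummy items occupy ranks $3,\dots,K-1$. All remaining items have utility 1.

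Let $k$ be the product of the numbers $v(S)+f(S)$ over the $12\nu$ patterns listed in Lemma 3.8(a). If the formula is satisfiable, use that lemma and give $f(S)$ fillers to each agent with pattern $S$. Assigning the dummy items arbitrarily yields a Nash product of at least $k$.

For the converse we use additive prices. A gadget item of type $t$ costs $q_t$, and every filler or dummy item costs $\lambda$. Let $Q$ be the total price of the gadget and filler items. Since the good sets attain the maximum $w$,
$$\log k=nw+Q.$$
Consider an agent $i$ who holds pattern $S$ and $f$ further items, $z$ of which are dummy items, and who is charged $D_i$ defects. Its utility is at most $\alpha^z(v(S)+f)$. Each foreign item costs at least $\lambda+\varepsilon$. By (1) and the choice of $\varepsilon$,
$$\log u_i(P(i))-\mathrm{price}(P(i))\le w-\varepsilon D_i+z\log\alpha.$$
Sum over all agents and apply Lemma 3.8(b). If the formula is far from satisfiable, then
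$$\log sw_N(P)\le\log k+(K-3)(\lambda+\log\alpha)-\varepsilon\eta\nu/6.$$
For large $\nu$, the right-hand side is at most $\log k-\varepsilon\eta n/144$. □

**Proof of Theorem 3.1.** After scaling, Theorem 3.2 covers constant sequences and (T1). Theorem 3.6 covers the other tame sequences. Its algorithm returns an actual allocation, so it never accepts a no-instance. This proves (a).

For (b), let $s$ be a non-tame sequence with limit $\delta$. It is not constant, so $\delta<s_1$. If at most one entry lies strictly between $\delta$ and $s_1$, then $s$ has the form (2), and Theorem 3.12 applies.

Otherwise, two entries lie in $[\delta+2\gamma s_1,(1-\gamma)s_1]$ for some small $\gamma>0$. For large $m$ we have $s_{\lceil m/2\rceil}\le\delta+\gamma s_1$, and Theorem 3.9(b) applies. □

## 4 Conclusion

For every score sequence, maximizing Nash product social welfare is either solvable exactly in randomized polynomial time or APX-hard, and Definition 2.2 decides which case holds. In addition, the problem is APX-hard for Borda scores and NP-complete for Quasi-Indifference scores.

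Two questions remain. First, our algorithm for (T2)–(T4) relies on Exact Matching, which is not known to be in P for general graphs (cf. Goel (2026)). The two-valued subcases of (T3) and (T4) are in P by Akrami et al. (2025), but we do not know whether all tame sequences are. Second, our classification is not complete for rules that depend on the number of items. For example, it does not cover the rule $(2,1,\dots,1,0)$.
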